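\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Monotone Learning Curves in Least-Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rules whose expected risk never rises with the sample size have been sought since the 1990s. Such rules are known for classification. For regression, the existing guarantees are approximate, asymptotic, or restricted to special distributions. In this paper we show that, under the squared loss, every regression rule can be made exactly monotone for all distributions whose labels have finite variance. The transformation is deterministic, gives up an arbitrarily small fraction of the sample, and adds $\mathcal{O}(\E\max_{i\le n}y_i^2/n)$ to the risk. This order is optimal on every moment class. In particular, a universally consistent regression rule with a monotone learning curve exists. We then require the output to be a linear predictor in a ball of a Hilbert space. For bounded data the optimal dimension-free price is $\Theta(\log n/n)$. Finally, we show that consistent monotone linear rules exist for bounded features and finite-variance labels, and do not exist for unbounded features.
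\end{abstract}

\section{Introduction}
A learning algorithm uses a sample to find a predictor with small risk on future data. Its expected risk, viewed as a function of the sample size, is its learning curve. Statistical theory usually supplies an upper bound on this curve that decreases with the sample size. The curve itself may still go up, so such a bound does not tell us that collecting more data is safe.

Least-squares regression is a standard source of curves that do go up. Minimum-norm least squares has a peak when the sample size is close to the dimension \cite{belkin,nakkiran}. Empirical risk minimization (ERM) can get worse at arbitrarily large sample sizes, even with a single feature \cite{loog}. The open problem of Viering, Mey and Loog \cite{open} asks how such behavior can provably be avoided. It has been answered for classification \cite{pestov,bousquet}. Other losses are left open in \cite{bousquet}, and unbounded losses in \cite{mhammedi}.

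One approach is to update the predictor on a growing sample and to perturb the output, so that the gradual removal of the perturbation pays for any harmful updates \cite{bousquet}. Regression presents two obstacles. First, the harm of an update depends on rare, large labels that have not yet been observed, while the perturbation must be computed from the labels that have. Second, if the output must be linear, then the effect of a perturbation depends on the unknown feature covariance and can be arbitrarily small.

We overcome both obstacles and determine the cost. Theorems~\ref{th:main} and~\ref{th:lower} treat arbitrary predictors under finite variance. Theorems~\ref{th:linear} and~\ref{th:log} treat linear predictors in any dimension. Theorem~\ref{th:bounded} shows which boundedness assumptions linear predictors need.

Monotone learning has been studied in \cite{dgl,open,loog,making,mhammedi,pestov,bousquet}. Devroye, Gy\"orfi and Lugosi \cite[Problem 6.16]{dgl} asked whether a universally consistent classifier can be monotone, and Pestov \cite{pestov} constructed one. The closest work to ours is \cite{bousquet}, which makes any classifier monotone under the zero-one loss. It competes with the original rule on at least $n/30-1$ examples, up to an additive $\mathcal{O}(\sqrt{\log n/n})$. We take from it the scheme of growing prefixes, guarded updates and vanishing noise. The wrappers in \cite{making,mhammedi} are monotone with high probability for bounded losses, and \cite{mhammedi} also obtains monotonicity in expectation up to an additive error. For regression, \cite{nakkiran} proves that optimally tuned ridge is monotone in the well-specified isotropic Gaussian model, and shows that it can fail outside that model. The cross-validation method of \cite{patil} makes the limiting risk monotone in proportional asymptotics. To our knowledge, no consistent regression rule was known to be exactly monotone over the distribution classes considered here.

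\section{Problem Definition}
Let $\D$ be a distribution on $\mathcal{X}\times\mathbb{R}$, where $\mathcal{X}$ is a measurable feature space. The risk of a predictor $h:\mathcal{X}\to\mathbb{R}$ is
\[
L(h):=\E_{(x,y)\sim\D}\,(h(x)-y)^2 .
\]
Let $(x_1,y_1),(x_2,y_2),\dots$ be independent draws from $\D$, and let $S_n$ consist of the first $n$ of them. A rule $A$ is a measurable, possibly randomized, map from finite samples to predictors. If $\mathcal{X}$ lies in a separable Hilbert space $\Hs$, we identify $w\in\Hs$ with the predictor $\ip{w}{\cdot}$. A rule with such outputs is called \emph{linear}. Kernel methods are linear in this sense. The letter $C$ denotes absolute constants.

\subsection{Learning Curves}
The learning curve of $A$ is
\[
\R_n(A):=\E\,L(A(S_n)),\qquad n\ge1,
\]
where the expectation is over the sample and the randomness of $A$.
\begin{itemize}
\item $A$ is \emph{monotone} for $\D$ if $\infty>\R_1(A)\ge\R_2(A)\ge\cdots$.
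\item $A$ is \emph{consistent} for $\D$ if $\R_n(A)\to\inf_h L(h)$. For linear rules the infimum is over $\Hs$.
\item The \emph{excess risk} of $A$ is $\R_n(A)$ minus this infimum.
\end{itemize}

\subsection{General Model}
Given a rule $A$ and a class of distributions, we look for a single rule $M$ that is monotone for every distribution in the class and satisfies
\[
\R_n(M)\le\R_m(A)+r_n
\]
for some $m\le n$ comparable to $n$. We call $r_n$ the \emph{price} of monotonicity.

\subsection{Statistical Accuracy}
The price will be measured by
\[
V_n:=\frac1n\,\E\max_{i\le n}y_i^2=\int_0^\infty\frac{1-(1-\Prob(y^2>s))^n}{n}\,ds .
\]
The sequence $nV_n$ is nondecreasing. The integrand decreases to zero in $n$ and is at most $\Prob(y^2>s)$. Hence $V_n\downarrow0$ whenever $\E y^2<\infty$. If $\|y\|_{L_p}\le1$ with $2\le p\le\infty$, then $V_n\le n^{2/p-1}$.

Each result states which of the following assumptions it uses.
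\begin{assumption}[Finite Variance]\label{a:var}
$\E y^2<\infty$.
\end{assumption}
\begin{assumption}[Bounded Features]\label{a:x}
$x\in\Hs$ and $\|x\|\le1$ almost surely.
\end{assumption}
\begin{assumption}[Bounded Labels]\label{a:y}
$|y|\le1$ almost surely.
\end{assumption}

\section{Methodology}
We first bound the harm done by one update of the predictor. We then find a potential whose decrease covers this harm and which has a nonnegative unbiased estimator. Sections~\ref{s:linear} and~\ref{s:bounded} deal with linear predictors.

\subsection{Adaptive Sample Size}
As in adaptive sample size methods for ERM \cite{daneshmand,mokhtari}, the sample grows geometrically and each stage starts from the preceding solution. Fix $\eta\in(0,1/2]$ and set
\[
q=\lceil70/\eta\rceil,\qquad b_t=2^{1+\lceil t/q\rceil},\qquad n_0=4,\qquad n_t=n_{t-1}+b_t\quad(t\ge1).
\]
Block $t$ consists of examples $n_{t-1}+1,\dots,n_t$. Its size doubles every $q$ stages, and $n_{t-1}\ge b_t$ by induction. If $t\ge1$, $n\ge140/\eta$ and $n_{t-1}\le n\le n_{t-1}+35b_t$, then
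\begin{equation}\label{eq:schedule}
n_{t-1}\ge(1-\eta)n\qquad\text{and}\qquad b_t\le n\le3qb_t .
\end{equation}
Indeed, either $b_t=4$ or $n_{t-1}\ge qb_t/2$, and in both cases $35b_t\le\eta n$. The last inequality follows from $n_{t-1}\le4+2qb_t$ and $q\ge140$.

Let $I_t$ be the interval from the second smallest to the second largest of $y_1,\dots,y_{b_t}$, counted with multiplicity. Let $\Delta_t$ be its length. These intervals increase with $t$. Start with the constant predictor $h_0=\min I_1$.

At stage $t$, let $g_t$ be the predictor $A(S_{n_{t-1}})$ with its values clipped to $I_t$. Write $(\tilde x_j,\tilde y_j)_{j\le b_t}$ for block $t$ with its labels clipped to $I_t$. Put
\[
\omega_j(f)=\exp\Big(-\frac{1}{2\Delta_t^2}\sum_{l<j}(f(\tilde x_l)-\tilde y_l)^2\Big),
\qquad
\theta_j=\frac{\omega_j(g_t)}{\omega_j(g_t)+\omega_j(h_{t-1})},
\]
and define
\begin{equation}\label{eq:update}
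h_t=h_{t-1}+\Big(\frac1{b_t}\sum_{j=1}^{b_t}\theta_j\Big)(g_t-h_{t-1}).
\end{equation}
If $\Delta_t=0$, set $h_t=h_{t-1}$, which then equals $g_t$. This is a progressive mixture of two predictors \cite{catoni}. The predictor $h_t$ takes values in $I_t$ and uses only $S_{n_t}$.

Its error will be expressed through
\[
Z_b:=\max_{i\le b}|y_{2i-1}-y_{2i}|,\qquad s_b:=\E Z_b .
\]
We need a bound in terms of $s_b^2$, because the sum of $\E Z_b^2/b$ over dyadic $b$ can diverge under Assumption~\ref{a:var}. This is why $I_t$ omits the two extreme labels.

\begin{lemma}\label{l:interval}
Suppose Assumption~\ref{a:var} holds. Let $b=b_t$, and let $\rho$ be the distance from an independent label $y$ to $I_t$. Then
\[
\E\Delta_t^2\le8s_b^2,\qquad \E[\Delta_t\rho]\le\frac{32s_b^2}{b},\qquad \E\rho^2\le16V_b .
\]
\end{lemma}
\begin{proof}
Take $y=y_{b+1}$ and $\mu=\E y$. Let $U\ge U'$ be the two largest of the numbers $|y_i-\mu|$, $i\le b+1$. Jensen's inequality gives $\E\max_{i\le b}|y_i-\mu|\le s_b$.

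Split the indices at random into groups of sizes $b/2$ and $b/2+1$. With probability at least $1/2$ the indices of $U$ and $U'$ are separated, and then the product of the two group maxima is $UU'$. Given the split, the group maxima are independent and have means at most $s_b$. Therefore
\[
\E[UU']\le2s_b^2 .
\]

For each $i\le b+1$, let $J_i$ be the interval from the second smallest to the second largest of the labels other than $y_i$, and let $\rho_i$ be the distance from $y_i$ to $J_i$. Two labels are at least $\max J_i$ and two are at most $\min J_i$. Hence $J_i\subseteq[\mu-U',\mu+U']$, so $|J_i|\le2U'$ and $\rho_i\le2U$. Since $I_t=J_{b+1}$, the first bound follows.

If $y_i$ lies above $J_i$, then at most one other label is at least $y_i$. At most two indices have this property, and likewise below. So at most four of the $\rho_i$ are nonzero. By exchangeability,
\[
\E[\Delta_t\rho]=\frac1{b+1}\,\E\sum_i|J_i|\rho_i\le\frac{16\,\E[UU']}{b+1}\le\frac{32s_b^2}{b}.
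\]
The same argument with $\rho_i\le2\max_j|y_j|$ gives $\E\rho^2\le16V_{b+1}\le16V_b$.
\end{proof}

The next lemma compares two consecutive solutions.

\begin{lemma}\label{l:stage}
Under Assumption~\ref{a:var}, for every $t\ge1$ and $b=b_t$,
\[
\E L(h_t)\le\min\big\{\E L(h_{t-1}),\ \R_{n_{t-1}}(A)+16V_b\big\}+\frac{80s_b^2}{b}.
\]
\end{lemma}
\begin{proof}
Condition on $S_{n_{t-1}}$ and the randomness of $A$. Let $\tilde y$ be $y$ clipped to $I_t$, and put $\tilde L(h)=\E(h(x)-\tilde y)^2$. Suppose $\Delta_t>0$. The function $v\mapsto\exp(-(v-\tilde y)^2/(2\Delta_t^2))$ is concave on $I_t$. For a $\gamma$-exp-concave loss, exponential weights with parameter $\gamma$ has regret at most $\gamma^{-1}\ln2$ against two experts \cite[Section 3.3]{cbl}. Each $\theta_j$ is independent of the $j$th example of the block. Taking expectations and using convexity, for both $f=h_{t-1}$ and $f=g_t$ we get
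\[
\E\tilde L(h_t)\le\tilde L(f)+2\Delta_t^2/b .
\]
This also holds if $\Delta_t=0$. For $u,v\in I_t$ we have
\[
(u-y)^2-(v-y)^2=(u-\tilde y)^2-(v-\tilde y)^2+2(u-v)(\tilde y-y),
\]
and the last term is at most $2\Delta_t\rho$. Removing the conditioning and applying Lemma~\ref{l:interval},
\[
\E L(h_t)\le\E L(f)+\frac{2\,\E\Delta_t^2}{b}+2\,\E[\Delta_t\rho]\le\E L(f)+\frac{80s_b^2}{b}.
\]
It remains to bound $\E L(g_t)$. Clipping a prediction can increase its loss only if the prediction and the label lie outside $I_t$ on the same side. The new loss is then $\rho^2$. Hence $\E L(g_t)\le\R_{n_{t-1}}(A)+\E\rho^2\le\R_{n_{t-1}}(A)+16V_b$.
\end{proof}

\subsection{Compensating the Statistical Error}
The total harm of all future stages depends on $s_b$ for arbitrarily large $b$. We cover it with the potential
\[
Q_b:=\frac1b\Big(\E Z_b^2-\frac14s_b^2\Big),
\]
which can be estimated without bias from $4b$ labels.

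\begin{lemma}\label{l:potential}
Under Assumption~\ref{a:var}, $0\le Q_b\le\min\{8V_b,\ 2\operatorname{Var}(y)\}$ and
\[
Q_b-Q_{2b}\ge\frac{s_b^2}{8b}.
\]
\end{lemma}
\begin{proof}
Nonnegativity follows from Jensen's inequality. From $Z_b\le2\max_{i\le2b}|y_i|$ we get $Q_b\le8V_{2b}\le8V_b$. Bounding a maximum by a sum gives $Q_b\le2\operatorname{Var}(y)$.

Let $Z,Z'$ be independent copies of $Z_b$, and put $T=\min\{Z,Z'\}$ and $\nu=\E T$. Since $Z_{2b}$ has the law of $\max\{Z,Z'\}$,
\[
\E Z_{2b}^2=2\,\E Z_b^2-\E T^2,\qquad s_{2b}=2s_b-\nu .
\]
Using $\E T^2\ge\nu^2$, we obtain
\[
b(Q_b-Q_{2b})=\frac{\E T^2}{2}-\frac{s_b^2}{4}+\frac{(2s_b-\nu)^2}{8}
\ge\frac{s_b^2+(s_b-2\nu)^2+\nu^2}{8}.\qedhere
\]
\end{proof}

For $t\ge0$, write $b=b_{t+1}$. Let $i_t=q\lceil(t+1)/q\rceil-t\in\{1,\dots,q\}$ be the number of remaining stages with this block size, and define
\[
W_t=640\big(i_tQ_b+(q-i_t)Q_{2b}\big).
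\]
Checking the cases $i_t>1$ and $i_t=1$ separately gives
\begin{equation}\label{eq:reserve}
W_t-W_{t+1}=640(Q_b-Q_{2b})\ge80s_b^2/b .
\end{equation}

We now build a perturbation of variance $W_t$ from the data. Take the $8b$ labels following $S_{n_t}$, pair consecutive labels, and call the differences $d_1,\dots,d_{4b}$. For $k\in\{b,2b\}$, let
\[
\widehat Q_k=\frac1k\Big(\frac{Z^2+Z'^2}{2}-\frac{ZZ'}{4}\Big),
\qquad Z=\max_{j\le k}|d_j|,\quad Z'=\max_{k<j\le2k}|d_j| .
\]
Then $\widehat Q_k\ge0$ and $\E\widehat Q_k=Q_k$. Let $\sigma$ be the sign of the first nonzero $d_j$, or zero if there is none. Set
\begin{equation}\label{eq:noise}
\xi_t=\sigma\sqrt{640\big(i_t\widehat Q_b+(q-i_t)\widehat Q_{2b}\big)} .
\end{equation}
Swapping the labels within every pair preserves their joint law and negates $\xi_t$, so $\E\xi_t=0$. The square root vanishes when $\sigma=0$, so $\E\xi_t^2=W_t$.

\begin{theorem}\label{th:main}
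Let $A$ be any rule and $\eta\in(0,1/2]$. There is a rule $M$, using $A$ as a black box and no randomness of its own, that is monotone for every distribution satisfying Assumption~\ref{a:var}. For every such distribution and every $n\ge140/\eta$,
\[
\R_n(M)\le\R_m(A)+\frac{C}{\eta^2}\,V_n ,
\]
where $m\in[(1-\eta)n,n]$ depends only on $n$ and $\eta$.
\end{theorem}
\begin{proof}
Let $N_t=n_t+8b_{t+1}$. This sequence increases strictly, with $N_0=36$ and $N_1=40$. For $n<36$, let $M$ output the constant $36\sqrt q\,y_1$. For $N_t\le n<N_{t+1}$, let it output $h_t+\xi_t$. Since $\xi_t$ is centered and independent of $h_t$ and of the test example,
\[
\R_n(M)=\E L(h_t)+W_t\qquad(N_t\le n<N_{t+1}).
\]
By Lemma~\ref{l:stage} and \eqref{eq:reserve}, this is nonincreasing in $t$.

For $n<36$ the expected risk is constant in $n$, finite, and at least $(1296q+1)\operatorname{Var}(y)$. The constant $h_0$ is one of the first four labels, so $\E L(h_0)\le5\operatorname{Var}(y)$. Also $W_0=640qQ_4\le1280q\operatorname{Var}(y)$. Thus $\R_{36}(M)\le\R_{35}(M)$, and $M$ is monotone.

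Now let $n\ge140/\eta$ and $N_t\le n<N_{t+1}$. Then $t\ge1$ and
\[
n\le n_{t-1}+b_t+b_{t+1}+8b_{t+2}\le n_{t-1}+35b_t ,
\]
so \eqref{eq:schedule} applies. Take $m=n_{t-1}$. Lemma~\ref{l:stage}, \eqref{eq:reserve} and Lemma~\ref{l:potential} give
\[
\R_n(M)\le\R_m(A)+16V_{b_t}+W_{t-1}\le\R_m(A)+(16+5120q)V_{b_t}.
\]
Finally, $V_{b_t}\le(n/b_t)V_n\le3qV_n$.
\end{proof}

Theorem~\ref{th:main} places no condition on the features or on the outputs of $A$, and the rule needs no knowledge of the scale or tails of the labels. Algorithm~\ref{alg:main} summarizes it. It calls $A$ a total of $\mathcal{O}(\eta^{-1}\log n)$ times.

\begin{algorithm}[h]
\caption{Monotone Regression}\label{alg:main}
\begin{algorithmic}
\Require rule $A$, sample $S_n$, parameter $\eta$
\If{$n<36$} \Return the constant $36\sqrt q\,y_1$ \EndIf
\State $t\gets0$, \ $h_0\gets\min I_1$
\While{$N_{t+1}\le n$}
\State $t\gets t+1$
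\State $g_t\gets A(S_{n_{t-1}})$ clipped to $I_t$
\State compute $h_t$ from $h_{t-1}$ and $g_t$ by \eqref{eq:update}
\EndWhile
\State \Return $h_t+\xi_t$, with $\xi_t$ given by \eqref{eq:noise}
\end{algorithmic}
\end{algorithm}

\subsection{Optimality of the Price}
Let $\mathcal{P}_p$ be the class of distributions with $\|y\|_{L_p}\le1$. On this class Theorem~\ref{th:main} has price $\mathcal{O}(n^{2/p-1})$. This order cannot be improved, even if the rule may fall behind $A$ by any constant factor in sample size.

\begin{theorem}\label{th:lower}
Let $\mathcal{X}=\{0,1\}$ and $2\le p\le\infty$. There is a rule $A$ with the following property. Suppose $M$ is monotone on $\mathcal{P}_p$ and, for some integer $K\ge1$ and all large $n$,
\[
\R_n(M)\le\max_{n/K\le m\le n}\R_m(A)+r_n\qquad\text{for all }\D\in\mathcal{P}_p .
\]
Then $\limsup_n n^{1-2/p}r_n>0$.
\end{theorem}
\begin{proof}
For $j\ge2$, let $k_j=(j!)^3$ and $a_j=k_j^{1/p}$. The intervals $[k_j/j,\,jk_j]$ are disjoint. On $m$ examples, let $A$ output $x\mapsto a_jx$ if $k_j<m\le jk_j$ for some $j$, and zero otherwise.

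Fix a large $j>K$, and put $k=k_j$ and $n=(K+1)k$. Consider two distributions with $\Prob(x=1)=1/k$. Under $\D_0$ we have $y=0$, and under $\D_1$ we have $y=a_jx$. Both belong to $\mathcal{P}_p$. Under $\D_0$, the rule $A$ has zero risk for $m\in[k/K,k]$, so monotonicity gives $\R_n(M)\le\R_k(M)\le r_k$. Under $\D_1$, it has zero risk for $m\in[n/K,n]$, so $\R_n(M)\le r_n$.

Under either distribution, all $n$ examples equal $(0,0)$ with probability $(1-1/k)^n\ge4^{-(K+1)}$. On this event the prediction $v$ of $M$ at $x=1$ has the same law in both cases. Since $v^2+(v-a_j)^2\ge a_j^2/2$,
\[
r_k+r_n\ge4^{-(K+1)}\,\frac{a_j^2}{2k}=\frac{4^{-(K+1)}}{2}\,k^{2/p-1}.
\]
Letting $j\to\infty$ proves the claim.
\end{proof}

\subsection{Linear Predictors}\label{s:linear}
Clipping and adding a constant both destroy linearity, so linear rules need a different construction. In this subsection Assumptions~\ref{a:x} and~\ref{a:y} hold. Let
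\[
\Sigma=\E[x\otimes x],\qquad\tau=\operatorname{tr}\Sigma^2=\E\ip{x_1}{x_2}^2\le1 .
\]
The predictor $\pm x_1$, with an independent fair sign, has expected risk exactly $L(0)+\tau$. We will output it with a decreasing probability. Since $\tau$ can be arbitrarily small, we need an update whose expected harm is proportional to $\tau$.

Let $B\ge1$, $\Lambda\ge1$ and $\|w\|,\|v\|\le B$. Define the variables
\[
r=\frac{y-\ip wx}{2B},\qquad u=\frac{\ip{v-w}{x}}{2B},
\]
which lie in $[-1,1]$. With $\alpha=\E[ru]$ and $\beta=\E u^2$, the normalized gain of a step from $w$ toward $v$ is
\[
G(\theta):=\frac{L(w)-L(w+\theta(v-w))}{4B^2}=2\theta\alpha-\theta^2\beta .
\]
Given $b$ fresh examples, obtain $\widehat G$ by replacing $\alpha,\beta$ with sample means. Let $\hat\theta$ be the smallest maximizer of $\widehat G$ on $[0,1]$, and put $\lambda=\Lambda/b$. If $\widehat G(\hat\theta)\ge90\lambda$, \emph{accept} and set $w^+=w+\hat\theta(v-w)$. Otherwise set $w^+=w$.

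\begin{lemma}\label{l:line}
This update satisfies
\begin{align}
\E L(w^+)&\le L(w)+8B^2b^4e^{-\Lambda/2}\,\tau,\label{eq:safe}\\
\E L(w^+)&\le L(v)+1632B^2\lambda+16B^2e^{-\Lambda}.\label{eq:progress}
\end{align}
\end{lemma}
\begin{proof}
Both $ru$ and $u^2$ lie in $[-1,1]$ and have variance at most $\beta$. By Bernstein's inequality, there is an event $E$ of probability at least $1-4e^{-\Lambda}$ on which both sample means have error at most $\sqrt{2\beta\lambda}+4\lambda/3$. On $E$, bounding the derivative of $\widehat G-G$ gives, for $\theta,\theta'\in[0,1]$,
\begin{equation}\label{eq:dev}
\big|(\widehat G-G)(\theta)-(\widehat G-G)(\theta')\big|\le6\sqrt{\beta\lambda}\,|\theta-\theta'|+6\lambda .
\end{equation}
Let $\theta^*$ maximize $G$ on $[0,1]$, with value $G^*\ge0$. First-order optimality gives $G^*-G(\theta)\ge\beta(\theta-\theta^*)^2$ on $[0,1]$.

Work on $E$ and put $\ell=G^*-G(\hat\theta)$. Since $\widehat G(\hat\theta)\ge\widehat G(\theta^*)$, inequality \eqref{eq:dev} gives
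\[
\ell\le6\sqrt{\lambda\ell}+6\lambda\le\ell/2+24\lambda,
\]
so $\ell\le48\lambda$. Hence $\sqrt\beta\,\hat\theta\le\sqrt{G^*}+\sqrt\ell\le\sqrt{G^*}+7\sqrt\lambda$. Applying \eqref{eq:dev} with $\theta'=0$,
\[
|\widehat G(\hat\theta)-G(\hat\theta)|\le6\sqrt{\lambda G^*}+48\lambda .
\]
If $G(\hat\theta)<0$, then $G^*<48\lambda$, so $\widehat G(\hat\theta)<90\lambda$ and the step is rejected. Thus $L(w^+)\le L(w)$ on $E$. If the step is rejected, then
\[
G^*\le186\lambda+6\sqrt{\lambda G^*}\le204\lambda+G^*/2 ,
\]
so $G(1)\le G^*\le408\lambda$. If it is accepted, then $G(1)-G(\hat\theta)\le48\lambda$. In both cases $L(w^+)\le L(v)+1632B^2\lambda$ on $E$. All risks in the ball lie in $[0,4B^2]$, which proves \eqref{eq:progress}.

For \eqref{eq:safe} we also bound the probability of acceptance. Acceptance implies $\sum_{i\le b}|u_i|\ge45\Lambda\ge8$. The summands are independent, lie in $[0,1]$, and have mean at most $\sqrt\beta\le\|\Sigma\|^{1/2}\le\tau^{1/4}$. The Chernoff bound gives
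\[
\Prob(\text{accept})\le\big(eb\tau^{1/4}/8\big)^8\le b^8\tau^2 .
\]
The risk can increase only when the step is accepted and $E$ fails. The probability of this is at most
\[
\min\{b^8\tau^2,\ 4e^{-\Lambda}\}\le2b^4e^{-\Lambda/2}\tau ,
\]
and the increase is at most $4B^2$.
\end{proof}

\begin{theorem}\label{th:linear}
Let $1\le B_1\le B_2\le\cdots$, let $A$ be a linear rule with $\|A(S_n)\|\le B_n$, and let $\eta\in(0,1/2]$. There is a randomized linear rule $M$ with $\|M(S_n)\|\le B_n$ that is monotone for every distribution satisfying Assumptions~\ref{a:x} and~\ref{a:y}. For every such distribution and every $n\ge140/\eta$,
\[
\R_n(M)\le\R_m(A)+\frac{C}{\eta}\cdot\frac{B_n^2\ln(nB_n)}{n},
\]
where $m\in[(1-\eta)n,n]$ depends only on $n$ and $\eta$.
\end{theorem}
\begin{proof}
Set $w_0=0$. Obtain $w_t$ by applying the update to block $t$ with
\[
w=w_{t-1},\qquad v=A(S_{n_{t-1}}),\qquad B=B_{n_{t-1}},\qquad\Lambda=14\ln(Bn_t).
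\]
By convexity $\|w_t\|\le B_{n_{t-1}}$. Given $n$ examples, let $t$ be the last completed stage, with $t=0$ if $n<n_1$. With probability $p_t=1/n_t$, output $\pm x_1$ with a fair sign. Otherwise output $w_t$. Writing $a_t=\E L(w_t)$, the expected risk is
\[
c_t=(1-p_t)a_t+p_t(a_0+\tau).
\]
For $t\ge1$ we have $n_t\ge\max\{8,b_t\}$ and $p_{t-1}-p_t\ge4/n_t^2$. Hence \eqref{eq:safe} gives
\[
a_t-a_{t-1}\le\frac{8\tau}{n_t^3}\le\frac{\tau}{4}(p_{t-1}-p_t).
\]
Summing shows that $a_t\le a_0+\tau/16$ for all $t$. Therefore
\begin{align*}
c_{t-1}-c_t&=(1-p_t)(a_{t-1}-a_t)+(p_{t-1}-p_t)(a_0+\tau-a_{t-1})\\
&\ge(p_{t-1}-p_t)\Big(-\frac\tau4+\frac{15\tau}{16}\Big)\ge0 ,
\end{align*}
so $M$ is monotone.

For $n\ge140/\eta$ we have $t\ge1$ and $n\le n_{t-1}+3b_t$, so \eqref{eq:schedule} applies with $m=n_{t-1}$. Since $c_t\le a_t+2/b_t$, inequality \eqref{eq:progress} gives $c_t\le\R_m(A)+CB_n^2\ln(nB_n)/b_t$. Finally, $1/b_t\le3q/n$.
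\end{proof}

For bounded labels, Theorem~\ref{th:main} has price $\mathcal{O}(1/n)$, while Theorem~\ref{th:linear} on a fixed ball has price $\mathcal{O}(\log n/n)$. The logarithm is necessary. The proof shows that monotonicity forces an unusually small risk at one distribution, and then applies the change of measure argument of Brown and Low \cite{brownlow}.

\begin{theorem}\label{th:log}
Let $\Hs=\ell_2$. There are a family $\mathcal{P}$ of distributions satisfying Assumptions~\ref{a:x} and~\ref{a:y}, and a rule with values in the unit ball whose excess risk on $n$ examples is at most $2/n$ throughout $\mathcal{P}$. Let $M$ be a linear rule with values in a fixed ball, whose learning curves on $\mathcal{P}$ are nonincreasing from some fixed sample size $k$ onward. Then, for all large $n$, the excess risk of $M$ is at least $\ln n/(16n)$ for some member of $\mathcal{P}$.
\end{theorem}
\begin{proof}
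For $i\ge1$, $p\in(0,1]$ and $\mu\in[0,1]$, define $\D_{i,p,\mu}$ as follows. With probability $1-p$ the example is $(0,0)$. Otherwise $x$ is the basis vector $e_i$, and $y\in\{-1,1\}$ has mean $\mu$. The excess risk of $w$ is $p(\ip{w}{e_i}-\mu)^2$.

Consider the rule that outputs the first nonzero feature vector multiplied by the average of its labels, or zero if there is none. With $N\sim\mathrm{Bin}(n,p)$, its excess risk is at most $p\,\E[2/(N+1)]\le2/n$.

Let $M$ take values in the ball of radius $B$. Given a large $n\ge k$, set
\[
p=n^{-3/4},\qquad\mu^2=\tfrac14n^{-1/4}\ln n\le1 .
\]
Let $w^\circ$ be the output of $M$ on $k$ copies of $(0,0)$. Since $\sum_i\E\ip{w^\circ}{e_i}^2\le B^2$, we can choose $i$ with $\E\ip{w^\circ}{e_i}^2\le p$. Write $T_j=\ip{M(S_j)}{e_i}$, and let $\E_0$ and $\E_\mu$ refer to $\D_{i,p,0}$ and $\D_{i,p,\mu}$. A sample of size $k$ contains a nonzero example with probability at most $kp$. By monotonicity under $\D_{i,p,0}$,
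\[
\E_0T_n^2\le\E_0T_k^2\le(1+kB^2)p .
\]
The likelihood ratio of the two laws of $S_n$ has second moment $(1+p\mu^2)^n\le n^{1/4}$ under $\E_0$. By Cauchy--Schwarz,
\[
|\E_\mu T_n|\le\sqrt{1+kB^2}\;n^{-1/4}\le\mu/2
\]
for large $n$. The excess risk under $\D_{i,p,\mu}$ is therefore at least $p\mu^2/4=\ln n/(16n)$.
\end{proof}

\subsection{The Boundedness Assumptions}\label{s:bounded}
We finish by removing Assumptions~\ref{a:y} and~\ref{a:x} in turn. Part (a) below uses gradient descent with growing batches \cite{friedlander}.

\begin{theorem}\label{th:bounded}
\begin{enumerate}
\item[(a)] There is a randomized linear rule $M$ that is monotone for all distributions satisfying Assumptions~\ref{a:var} and~\ref{a:x}, and for all of them
\[
\R_n(M)\le\inf_{w\in\Hs}\Big\{L(w)+C\,\frac{\|w\|^2+\E y^2}{n^{1/3}}\Big\}.
\]
In particular, it is consistent.
\item[(b)] Let $\Hs=\mathbb{R}$ and $B\ge1$. No rule with values in $[-B,B]$ is monotone and satisfies $\R_n\to\min_{|w|\le B}L(w)$ for all distributions in (a).
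\item[(c)] Let $\Hs=\mathbb{R}$. No linear rule is monotone and consistent for all distributions with $|y|\le1$ and $\E x^2<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Set $w_0=0$. Obtain $w_k$ by adding to $w_{k-1}$ the average of $(y-\ip{w_{k-1}}{x})x$ over $k(k+1)$ fresh examples. With $a_k=\E L(w_k)$,
\[
w_k=w_{k-1}-\tfrac12\nabla L(w_{k-1})+\varepsilon_k,\qquad\E\|\varepsilon_k\|^2\le\frac{a_{k-1}}{k(k+1)},
\]
where the $\varepsilon_k$ are martingale differences. Let $\kappa=\E\|x\|^2$, so that $\|\Sigma\|\le\kappa\le1$. The function $L$ is a convex $2$-smooth quadratic, so the exact gradient step does not increase it. Hence
\[
a_k\le a_{k-1}\Big(1+\frac{\kappa}{k(k+1)}\Big).
\]
It follows that $a_k\le ea_0\le3\E y^2$ and $a_k-a_{k-1}\le3\kappa\,\E y^2/(k(k+1))$.

Let $(e_j)$ be an orthonormal basis, padded with zeros in finite dimension. Independently of the data, let $\zeta=\pm2^{j/2}e_j$ with probability $2^{-j}$ and a fair sign. Then $\E_\zeta\ip\zeta x^2=\|x\|^2$. If $k\ge0$ steps can be completed with $n$ examples, output $w_k+\sqrt{3/(k+1)}\,y_1\zeta$. Its expected risk is $a_k+3\kappa\,\E y^2/(k+1)$, which is nonincreasing in $k$.

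For the rate, let $\bar w_k$ be the exact gradient descent iterates from zero. They satisfy the standard bound $L(\bar w_k)\le L(w)+\|w\|^2/k$ for all $w$ and $k\ge1$. Moreover,
\[
w_k-\bar w_k=\sum_{j=1}^k(I-\Sigma)^{k-j}\varepsilon_j,\qquad\|\Sigma(I-\Sigma)^{2l}\|\le\frac1{l+1}.
\]
By orthogonality of martingale differences,
\[
a_k-L(\bar w_k)\le\sum_{j=1}^k\frac{3\E y^2}{j(j+1)(k+1-j)}
=\frac{3\E y^2}{k+1}\sum_{j=1}^k\frac1{j+1}\Big(\frac1j+\frac1{k+1-j}\Big)\le\frac{6\E y^2}{k+1}.
\]
The first $k$ steps use $k(k+1)(k+2)/3$ examples, which gives the bound for $n\ge2$. For $n=1$ the expected risk is at most $4\E y^2$.

(b) Suppose $M$ is such a rule, and write $w_n=M(S_n)$. Take a finitely supported $\D$ and $s\in\mathbb{R}$. Mix $\D$ with the point $(1,s/\delta)$, giving the point weight $\delta$. As $\delta\to0$, the law of each $S_n$ converges in total variation to its law under $\D$. The function $L(w)-L(0)$ converges uniformly on $[-B,B]$ to its value under $\D$ minus $2sw$. Hence, under $\D$, the sequence $\R_n(M)-2s\,\E w_n$ is nonincreasing for every real $s$. This forces $\E w_n$ to be constant in $n$.

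If $\D$ is the point mass at $(1,1)$, or is uniform on $\{(0,0),(1,1)\}$, convergence of the risk now gives $\E w_1=1$. Comparing these two cases shows that the mean output on the single example $(0,0)$ is $1$. The same argument with $(1,-1)$ shows that it is $-1$, a contradiction.

(c) Suppose $M$ is such a rule. Let $\phi(z)$ be the second moment of its output on the single example $z$. It is finite, because $\R_1(M)$ is finite for the uniform distribution on $z$ and $(1,0)$.

There is a constant $K$ such that $\phi(s,0)\le Ks^2$ along some sequence $s\to\infty$. Otherwise, choose distinct $s_i\ge1$ with $\phi(s_i,0)\ge2^is_i^2$ for $i\ge1$. Give $(s_i,0)$ mass $2^{-i}s_i^{-2}$ and put the remaining mass at $(0,0)$. Then $\E x^2=1$ and $\R_1(M)=\infty$, which is excluded.

Fix $\epsilon\in(0,1)$ and choose $p\in(0,1)$ with $p\,\phi(\epsilon,1)\le1$. Let $\D$ have mass $p$ at $(\epsilon,1)$ and mass $1-p$ at $(0,0)$. Its risk is $p(\epsilon w-1)^2$, so consistency gives an $n$ with $\E w_n^2\ge1/(2\epsilon^2)$ under $\D$. Now mix $\D$ with the point $(s,0)$, giving the point weight $s^{-2}$. For the mixture, $w^2\le L(w)\le2+4w^2$. Thus, along the sequence above,
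\[
\frac{(1-s^{-2})^n}{2\epsilon^2}\le\R_n(M)\le\R_1(M)\le2+4\big(\phi(0,0)+1+K\big).
\]
Letting $s\to\infty$ and then $\epsilon\to0$ gives a contradiction.
\end{proof}

\section{Examples}
We apply the results to standard rules. Table~\ref{tab:summary} collects the prices.

\paragraph{Universal consistency.}
On $\mathbb{R}^d$ there are rules that are consistent for every distribution with $\E y^2<\infty$ \cite{stone}. A deterministic example is the partitioning estimate with cubes of side $\delta_n\to0$, where $n\delta_n^d\to\infty$ \cite[Chapter 4]{gkkw}. Since $V_n\to0$, Theorem~\ref{th:main} answers the regression form of the question in \cite{dgl}.

\begin{corollary}
There is a deterministic regression rule on $\mathbb{R}^d$ whose expected risk is nonincreasing in $n$ and converges to the Bayes risk, for every distribution with $\E y^2<\infty$.
\end{corollary}

\paragraph{Nonparametric rates.}
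Suppose $A$ has worst-case excess risk $(c+o(1))n^{-a}$ on a class whose labels are uniformly bounded in $L_p$, with $0<a<1-2/p$. Then $M$ has worst-case excess risk at most $(c(1-\eta)^{-a}+o(1))n^{-a}$. Thus the rate is kept, and the leading constant is approached as $\eta\to0$.

\paragraph{Double descent.}
Let $A$ be minimum-norm least squares or ridge regression, in a Gaussian linear model with any dimension and any covariance. The labels are Gaussian, so $V_n=\mathcal{O}(\E y^2\log n/n)$. For fixed $\eta$, Algorithm~\ref{alg:main} removes every peak of the learning curve at this price, at all finite sample sizes. Its output is in general not linear.

\paragraph{Kernel least squares.}
Under Assumptions~\ref{a:x} and~\ref{a:y}, ERM on the unit ball has excess risk $\mathcal{O}(n^{-1/2})$ in any Hilbert space \cite[Chapter 26]{ssbd}, and $\mathcal{O}(d/n)$ in dimension $d$ \cite{gonen}. Theorem~\ref{th:linear} gives a monotone rule with values in the same ball and excess risk
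\[
\mathcal{O}\Big(\min\Big\{\frac1{\sqrt n},\ \frac{d+\log n}{n}\Big\}\Big).
\]

\begin{table}[h]
\centering
\caption{The Price of Monotonicity under the Squared Loss}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Output & Features & Labels & Result\\
\midrule
arbitrary & arbitrary & finite variance & price $\mathcal{O}(V_n)$\\
arbitrary & arbitrary & $\|y\|_{L_p}\le1$ & optimal order $n^{2/p-1}$\\
linear, unit ball of $\ell_2$ & bounded & bounded & optimal order $\log n/n$\\
linear & bounded & finite variance & consistency is possible\\
linear, fixed ball & bounded & finite variance & consistency is impossible\\
linear & finite variance & bounded & consistency is impossible\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
Under the squared loss, finite variance of the labels is enough to make any rule exactly monotone, and the order of the price is set by the largest label in the sample. Requiring a linear output changes the answer. With bounded data and a norm constraint, the dimension-free price gains a factor $\log n$. With unbounded features, monotonicity and consistency are incompatible.

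The guarantees concern expected risk, so an individual run can still get worse when an example is added. As in \cite{bousquet}, the rules deliberately perturb their output, and the constants are too large for direct practical use. Three questions remain. We do not know whether the rate $n^{-1/3}$ in Theorem~\ref{th:bounded}(a) is optimal, whether the logarithm in Theorem~\ref{th:linear} can be removed in fixed dimension, or whether that theorem has a deterministic version.

\begin{thebibliography}{99}
\bibitem{belkin} M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 2019.
\bibitem{bousquet} O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. \emph{COLT}, 2022.
\bibitem{brownlow} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 1996.
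\bibitem{catoni} O. Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{daneshmand} H. Daneshmand, A. Lucchi and T. Hofmann. Starting small: learning with adaptive sample sizes. \emph{ICML}, 2016.
\bibitem{dgl} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{friedlander} M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. \emph{SIAM Journal on Scientific Computing}, 2012.
\bibitem{gonen} A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning: implications to exp-concave empirical risk minimization. \emph{JMLR}, 2018.
\bibitem{gkkw} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
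\bibitem{loog} M. Loog, T. Viering and A. Mey. Minimizers of the empirical risk and risk monotonicity. \emph{NeurIPS}, 2019.
\bibitem{mhammedi} Z. Mhammedi. Risk monotonicity in statistical learning. \emph{NeurIPS}, 2021. arXiv:2011.14126.
\bibitem{mokhtari} A. Mokhtari and A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. \emph{NeurIPS}, 2017.
\bibitem{nakkiran} P. Nakkiran, P. Venkat, S. Kakade and T. Ma. Optimal regularization can mitigate double descent. \emph{ICLR}, 2021.
\bibitem{patil} P. Patil, A. K. Kuchibhotla, Y. Wei and A. Rinaldo. Mitigating multiple descents: a model-agnostic framework for risk monotonization. arXiv:2205.12937, 2022.
\bibitem{pestov} V. Pestov. A universally consistent learning rule with a universally monotone error. \emph{JMLR}, 23(157), 2022.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
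\bibitem{stone} C. J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 1977.
\bibitem{open} T. Viering, A. Mey and M. Loog. Open problem: monotonicity of learning. \emph{COLT}, 2019.
\bibitem{making} T. Viering, A. Mey and M. Loog. Making learners (more) monotone. \emph{IDA}, 2020.
\end{thebibliography}

\end{document}
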